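# Enforcing All Fork, Reachability and Precedence Inequalities without Pricing in the Pickup and Delivery Problem with Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ropke and Cordeau proved that the set partitioning relaxation of the pickup and delivery problem with time windows implies all fork, reachability and strengthened precedence inequalities when routes are elementary. That relaxation is strongly $\mathcal{NP}$-hard to solve, even with unit capacity. This paper obtains the same implications from tractable conditions, assuming as they do that travel times satisfy the triangle inequality. A linear program of polynomial size is shown to imply all reachability and strengthened precedence inequalities, as well as a strictly stronger family. A cutting plane algorithm then finds a point that also satisfies every fork inequality and whose cost is at most the set partitioning bound. The algorithm is polynomial apart from a polynomial number of path feasibility tests. It is therefore polynomial when a vehicle can hold only $O(\log n)$ of the $n$ requests at a time. The dependence on path tests is unavoidable, and optimizing over exactly the three known families is $\mathcal{NP}$-hard even with unit capacity.

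**Keywords.** Pickup and delivery, set partitioning, valid inequalities, extended formulations, separation.

## 1 Introduction

The Pickup and Delivery Problem with Time Windows (PDPTW) asks for least-cost vehicle routes that carry each of $n$ loads from its origin to its destination, subject to time windows and vehicle capacity. Exact algorithms usually obtain their lower bounds either by adding valid inequalities to a formulation in arc variables, or by applying column generation to a set partitioning formulation.

Two families of inequalities have been especially useful in the first approach. These are the *reachability inequalities* of Lysgaard (2006) and the *fork inequalities* of Ropke et al. (2007). Reachability inequalities can be separated by a maximum flow computation once a set of mutually conflicting nodes has been chosen, but there may be exponentially many such sets. Ropke et al. use heuristics for both families.

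Ropke and Cordeau (2008, Propositions 7–10) connected the two approaches. They showed that the set partitioning relaxation with elementary routes, called SP1, implies both families and a strengthened form of the precedence inequalities of Ruland and Rodin (1997). They also showed that its non-elementary counterpart implies neither the fork nor the reachability inequalities. Their guarantee thus depends on a strongly $\mathcal{NP}$-hard pricing problem.

More is known for related problems. Letchford and Salazar-González (2006, 2015, 2016) identified inequalities implied by set partitioning and multi-commodity flow formulations of the capacitated Vehicle Routing Problem (VRP) and the sequential ordering problem. They later studied strong VRP bounds that can be computed in pseudo-polynomial time (Letchford and Salazar-González, 2019). Dollevoet et al. (2020) proved that the set partitioning bound of the VRP is $\mathcal{NP}$-hard to compute. For the VRP with time windows, Yarkony et al. (2026) recover arc-flow bounds without pricing, by a refinement procedure for which they prove finite convergence. We know of no earlier polynomial method that enforces all reachability inequalities or all fork inequalities of the PDPTW.

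Let $z_C$ be the bound given by the degree equations and all fork, reachability and strengthened precedence inequalities, and let $z_1$ be the SP1 bound. The result of Ropke and Cordeau is that $z_C\le z_1$ for every cost vector $c$. Our main result, Theorem 1, is an algorithm that finds a point $x^*$ satisfying all these inequalities, and further ones, with

$$z_C\le c^\top x^*\le z_1 .$$

It assumes the triangle inequality for travel times, and it is polynomial apart from a polynomial number of tests of whether a given path is feasible. If at most $\kappa$ requests fit in a vehicle simultaneously, the total time is $2^\kappa$ times a polynomial in the binary input size. In the first data set of Ropke and Cordeau, $\kappa\le4$. Both $z_C$ and $z_1$ are $\mathcal{NP}$-hard to compute already for $\kappa=1$. The model for such a statement is the theta function of Lovász, which is tractable and lies between two intractable graph parameters (see Grötschel et al., 1988).

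The paper makes four contributions. First, we introduce *mixed reachability inequalities*, which contain the reachability and precedence families and are not implied by the three known families together. Second, we give a linear program of polynomial size, for any capacity, that is implied by SP1 and implies all the new inequalities. Third, we show how to enforce all fork inequalities by solving $O(n^2)$ linear programs per separation call. Fourth, we prove the hardness results just mentioned and show that any algorithm returning a number in $[z_C,z_1]$ can be used to test path feasibility. The results are theoretical. The polynomials have high degree, and no computational claim is made.

Sections 2 and 3 define the relaxations and the inequalities. Section 4 presents the compact formulation and Section 5 the cutting plane algorithm. Section 6 compares the relaxations, and conclusions follow in Section 7.

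## 2 Mathematical Formulation

This section states our assumptions, recalls the set partitioning relaxation and discusses the feasibility of paths.

### 2.1 Notation

Let $P=\{1,\dots,n\}$, $D=\{n+1,\dots,2n\}$, $V=P\cup D$ and $N=V\cup\{0,2n+1\}$. Request $i\in P$ has pickup node $i$, delivery node $n+i$ and load $q_i\ge0$. Nodes $0$ and $2n+1$ are the depots, and each node $v$ has a time window $[a_v,b_v]$. Travel times $t_{vv'}\ge0$ include service times and satisfy the triangle inequality, and we put $t_{vv}=0$. Vehicles have capacity $Q$, their number is unrestricted, and waiting is allowed. All data are rational.

A *route* is an elementary path from $0$ to $2n+1$ that serves at least one request and respects the pairing, precedence, capacity and time window constraints. No other restriction is placed on its arcs. We assume that each request can be served on a route of its own. The triangle inequality gives the following *deletion property*: removing some, but not all, of the requests from a route leaves a route.

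Let $A$ be the set of arcs used by at least one route. By the deletion property, $A$ can be computed by enumerating the routes with at most two requests. Vectors $x$ are indexed by $A$, and $x_{ij}=0$ for other pairs. We write $x(B)=\sum_{e\in B}x_e$, and $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering $S$. The degree constraints are

$$x(\delta^+(v))=x(\delta^-(v))=1\quad\forall v\in V,\qquad x\ge0. \tag{1}$$

Arc costs $c$ are arbitrary. Requiring them to be non-negative and to satisfy the triangle inequality would change nothing. Indeed, adding a large constant $M$ to an arc for each of its ends in $V$ achieves both properties, and it adds $4nM$ to the cost of every solution of (1).

### 2.2 Set partitioning relaxation

Let $\Omega$ be the set of routes, $\Omega_i$ the set of routes serving request $i$, and $\chi^r$ the arc incidence vector of route $r$. The projection of SP1 on the arc variables is

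$$X_1=\Big\{\sum_{r\in\Omega}y_r\chi^r:\ y\ge0,\ \sum_{r\in\Omega_i}y_r=1\ \ \forall i\in P\Big\}.$$

Its points satisfy (1), and $z_1=\min\{c^\top x:x\in X_1\}$ is a lower bound on the optimal value of the PDPTW.

### 2.3 Path feasibility

A sequence of nodes of $V$ is a *feasible path* if its nodes appear consecutively on some route. A *path test* decides whether a given sequence is feasible. Let $\kappa$ be the largest number of requests whose total load is at most $Q$.

**Lemma 1.** A path test can be performed in time $2^\kappa$ times a polynomial in the input size.

**Proof.** Reject the sequence $R$ if it repeats a node or contains a delivery before the corresponding pickup. Let $P^-$ be the set of requests having only their delivery in $R$, and $P^+$ the set having only their pickup in $R$. The former are on board when $R$ is entered and the latter when it is left. We may thus reject $R$ if either set has more than $\kappa$ members.

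By the deletion property, $R$ is feasible if and only if some route consists of the pickups of $P^-$, then $R$, then the deliveries of $P^+$. The capacity constraint does not depend on the order within these two groups. The dynamic program of Held and Karp (1962) over subsets of $P^-$ gives the earliest time at which $R$ can be started. We propagate this time along $R$ and apply the same dynamic program to $P^+$. □

## 3 Valid Inequalities

We now recall the three known families and introduce a common generalization of two of them.

### 3.1 Fork inequalities

Let $R=(k_1,\dots,k_\rho)$ be a sequence of distinct nodes of $V$, and let $S,T_1,\dots,T_\rho\subseteq V$ satisfy $k_{h+1}\notin T_h$ for $h<\rho$. Suppose that $(i,k_1,\dots,k_h,j)$ is infeasible whenever $h\le\rho$, $i\in S$ and $j\in T_h$. The *outfork inequality* is

$$\sum_{i\in S}x_{ik_1}+\sum_{h=1}^{\rho-1}x_{k_hk_{h+1}}+\sum_{h=1}^{\rho}\sum_{j\in T_h}x_{k_hj}\le\rho. \tag{2}$$

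Let $\Lambda$ be the set of arcs $(k_h,j)\in A$, $1\le h\le\rho$, that are not arcs of $R$ and have $j\notin T_h$. Subtracting the out-degree equations of $k_1,\dots,k_\rho$ shows that, under (1), inequality (2) is equivalent to

$$\sum_{i\in S}x_{ik_1}\le x(\Lambda). \tag{3}$$

*Infork inequalities* are obtained by reversing all arcs and sequences in this definition. Our arguments on outforks apply to inforks after the same reversal.

### 3.2 Reachability and precedence inequalities

Two distinct requests *conflict* if no route serves both. A *clique* is a non-empty set of pairwise conflicting requests. The *legs* of request $i$ are the five pairs

$$(0,i),\quad(0,n+i),\quad(i,n+i),\quad(i,2n+1),\quad(n+i,2n+1).$$

For a leg $(v,v')$ of $i$, let $A(v,v')$ be the set of arcs lying between $v$ and $v'$ on some route of $\Omega_i$. By the deletion property, these sets and all conflicts can be computed from the routes with at most three requests.

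Let $U$ contain one node of each request of a clique, and let $U\subseteq S\subseteq V$. The *reachability inequalities* are

$$x\Big(\delta^-(S)\cap\bigcup_{v\in U}A(0,v)\Big)\ge|U|,\qquad x\Big(\delta^+(S)\cap\bigcup_{v\in U}A(v,2n+1)\Big)\ge|U|. \tag{4}$$

For $S\subset N$ with $i,2n+1\in S$ and $0,n+i\notin S$, the *strengthened precedence inequality* is

$$x\big(\delta^+(S)\cap A(i,n+i)\big)\ge1. \tag{5}$$

Replacing the sets $A(v,v')$ by larger ones only weakens these inequalities. In particular, (5) implies the ordinary precedence inequality $x(\delta^+(S))\ge1$.

Let $X_C$ be the polytope defined by (1), (4), (5) and all fork inequalities, and let $z_C=\min\{c^\top x:x\in X_C\}$. Ropke and Cordeau proved that $X_1\subseteq X_C$.

### 3.3 Mixed reachability inequalities

A *barrier* of request $i$ is a set $\delta^+(S)\cap A(v,v')$, where $(v,v')$ is a leg of $i$ and $S\subset N$ contains $v$ but not $v'$. Given a clique $T$ and a barrier $B_i$ for each $i\in T$, the *mixed reachability inequality* is

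$$x\Big(\bigcup_{i\in T}B_i\Big)\ge|T|. \tag{6}$$

Each request may have its own type of leg and its own set $S$. Inequalities (4) arise when all requests use the same cut and direction, and (5) arises with $|T|=1$. Validity will follow from Proposition 2. We let $X_M\subseteq X_C$ be the polytope defined by (1), (6) and all fork inequalities.

## 4 A Compact Formulation for the Reachability Inequalities

The main step of this section is to express, by a small linear program, that a route serves at most one request of every clique. For stable sets in an arbitrary graph, the argument of Yannakakis (1991) gives a program of size $n^{O(\log n)}$, and the lower bound of Göös (2015) rules out polynomial size. Every graph occurs as a conflict graph (see Section 6), so we make use of the schedule of the route as well.

### 4.1 Describing a route by a table

We first tighten the time windows so that $a_v\ge a_0+t_{0v}$ and $b_v\le b_{2n+1}-t_{v,2n+1}$ for all $v\in V$. This does not change the set of routes.

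An *event* at $v\in V$ is a pair $(v,\theta)$ with $\theta\in[a_v,b_v]$. We write $(v,\theta)\preceq(v',\theta')$ if $\theta+t_{vv'}\le\theta'$. This relation is reflexive and transitive. Because of the tightening, the depots can be added to any chain of events without violating a time window.

A request is *light* if $q_i\le Q/2$, and *heavy* otherwise. Two light requests always fit in a vehicle together, and two heavy requests never do.

Let $L=2n$. Consider a route with a feasible schedule, and let $\eta_1\preceq\dots\preceq\eta_L$ be its events, the last one being repeated if necessary. Write $\eta_g=(v_g,\theta_g)$. The *table* of the route has the following entries, where $1\le g,h,m\le L$.

- For $u\in P$, the entry $p_u$ is the pair $(g_u,h_u)$ of positions of the pickup and delivery of $u$. It is $\bot$ if $u$ is not served.
- For $m<L$, the set $E_m$ contains the requests having a pickup event $\eta^+$ and a delivery event $\eta^-$ with $\eta^+\preceq\eta^-\preceq\eta_m$.
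- $W_m$ contains the served heavy requests $u$ with $g_u<m\le h_u$.
- $F^m_{gh}$ contains the light requests having a pickup event $\eta^+$ and a delivery event $\eta^-$ with $\eta_g\preceq\eta^+\preceq\eta_m$ and $\eta_h\preceq\eta^-$.
- $G_{gh}$ contains the light requests having a pickup event $\eta^+$ and a delivery event $\eta^-$ with $\eta^+\preceq\eta_g$ and $\eta_h\preceq\eta^-$.

The sets $E_m$, $F^m_{gh}$ and $G_{gh}$ range over all requests, whether or not the route serves them.

**Lemma 2.** One can construct in polynomial time a family $\mathcal S$ of $n^{O(1)}$ subsets of $P$ that contains every set in the table of every route.

**Proof.** For $v,v'\in V$, consider the following functions of $i\in P$:

$$q_i,\quad \max\{a_{n+i},a_i+t_{i,n+i}\}+t_{n+i,v},\quad t_{vi}-b_i,\quad a_i+t_{iv},\quad t_{vi}+t_{iv'},\quad t_{v,n+i}-b_{n+i}.$$

There are $O(n^2)$ such functions $f$, and each has at most $n+1$ level sets $\{i:f(i)\le\theta\}$. Let $\mathcal S$ consist of the singletons and all intersections of at most five level sets, including the empty set.

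The set $W_m$ has at most one member. Since each request can be served alone, $E_m$ is a level set of the second function with $v=v_m$. A light request $i$ belongs to $F^m_{gh}$ if and only if

$$t_{v_gi}-b_i\le-\theta_g,\quad a_i+t_{iv_m}\le\theta_m,\quad t_{v_gi}+t_{iv_m}\le\theta_m-\theta_g,\quad t_{v_h,n+i}-b_{n+i}\le-\theta_h.$$

It belongs to $G_{gh}$ if and only if the last of these conditions holds and $a_i+t_{iv_g}\le\theta_g$. □

From now on, a *table* is any assignment of members of $\mathcal S$ to the set entries and of $\bot$ or a pair $1\le g_u<h_u\le L$ to each $p_u$. We call $u$ *served* if $p_u\ne\bot$.

**Lemma 3.** The table of a route satisfies the following rules, for all indices for which the entries exist.

- **(R1)** $|W_m|\le1$, $\ E_{m-1}\subseteq E_m$, $\ F^m_{g+1,h}\subseteq F^m_{gh}$, $\ F^m_{g,h+1}\subseteq F^m_{gh}$, $\ G_{g-1,h}\subseteq G_{gh}$ and $G_{g,h+1}\subseteq G_{gh}$.
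- **(R2)** Two conflicting requests are not both served.
- **(R3)** A served request $u$ belongs to $E_m$ if $h_u\le m$. If it is heavy, it belongs to $W_m$ if $g_u<m\le h_u$. If it is light, it belongs to $F^m_{gh}$ if $g\le g_u\le m$ and $h\le h_u$, and to $G_{gh}$ if $g_u\le g$ and $h\le h_u$.
- **(R4)** A served request $u$ conflicts with no member of $E_m$ if $m\le g_u$. If it is light, it conflicts with no member of $F^m_{gh}$ if $g_u\le g$ and $m\le h_u\le h$, and with no member of $G_{gh}$ if $g\le g_u$ and $h_u\le h$.

**Proof.** Rule (R1) follows from the capacity constraint and transitivity, and (R2) from the definition of a conflict. For (R3), take $\eta^+=\eta_{g_u}$ and $\eta^-=\eta_{h_u}$.

For (R4), let $i\ne u$ belong to the set in question, with events $\eta^+$ and $\eta^-$. In the three cases we have, respectively,

$$\eta^+\preceq\eta^-\preceq\eta_m\preceq\eta_{g_u}\preceq\eta_{h_u},$$
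$$\eta_{g_u}\preceq\eta_g\preceq\eta^+\preceq\eta_m\preceq\eta_{h_u}\preceq\eta_h\preceq\eta^-,$$
$$\eta^+\preceq\eta_g\preceq\eta_{g_u}\preceq\eta_{h_u}\preceq\eta_h\preceq\eta^-.$$

Keeping only $\eta^+,\eta^-,\eta_{g_u},\eta_{h_u}$ gives a schedule serving $i$ and $u$. In the first case the two loads are never on board together, and in the other two cases both are light. Hence $i$ and $u$ do not conflict. □

Each instance of a rule involves at most two entries. An assignment of values to a set $J$ of entries is *consistent* if it satisfies every instance whose entries all lie in $J$.

### 4.2 Clique inequalities

We apply the lifting technique of Sherali and Adams (1990) to tables. For every set $J$ of at most 13 entries and every assignment $\sigma$ to $J$, introduce a variable $\mu_J(\sigma)\ge0$. It is fixed at zero if $\sigma$ is inconsistent. For $J\subset J'$ with $|J'|\le13$, impose

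$$\mu_J(\sigma)=\sum_{\sigma'\text{ on }J'\text{ extending }\sigma}\mu_{J'}(\sigma'). \tag{7}$$

Let $\mathcal K$ be the cone of all vectors $(w_0,w_1,\dots,w_n)$ given by

$$w_0=\mu_\emptyset,\qquad w_u=\sum_{\sigma\ne\bot}\mu_{\{p_u\}}(\sigma)\quad\forall u\in P$$

for some such $\mu$. There are $O(n^3)$ entries, each with $n^{O(1)}$ possible values, so this description has polynomial size.

**Lemma 4.** If $\mu$ satisfies (7), there is a linear functional $\mathbb E$ on the real functions of tables such that $\mathbb Ef=\sum_\sigma\mu_J(\sigma)f(\sigma)$ whenever $f$ depends only on a set $J$ of at most 13 entries.

**Proof.** Fix a reference table. For a table $\omega$ and a set $I$ of entries, let $\omega^I$ agree with $\omega$ on $I$ and with the reference table elsewhere. Put

$$f_I(\omega)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}f(\omega^{I'}).$$

This function depends only on $I$ and is linear in $f$. Define $\mathbb Ef=\sum_{|I|\le13}\sum_\sigma\mu_I(\sigma)f_I(\sigma)$. If $f$ depends only on $J$, then $f_I=0$ for $I\not\subseteq J$, and $f=\sum_{I\subseteq J}f_I$ by Möbius inversion. The claim now follows from (7). □

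The idea of the next proof is to select one triple $(m,g,h)$ at which the table leaves at most four candidates for a served member of a given clique. The index $m$ is the first position by which some member of the clique could have been completed. The pair $(g,h)$ marks the crossing of two monotone staircases defined by the sets $F^m_{gh}$ and $G_{gh}$.

**Proposition 1.** (i) For every route, the vector with $w_0=1$, $w_u=1$ for served requests and $w_u=0$ for other requests belongs to $\mathcal K$. (ii) Every vector of $\mathcal K$ satisfies $\sum_{u\in T}w_u\le w_0$ for every clique $T$.

**Proof.** For (i), let each $\mu_J$ put unit weight on the restriction of the table of the route, and apply Lemmas 2 and 3.

For (ii), fix $T$ and write $[\,\cdot\,]$ for the indicator of a condition. Define the following functions of a table:

$$\gamma_m=[T\cap E_m\ne\emptyset],\qquad \alpha_{gh}=[T\cap F^m_{gh}\ne\emptyset],\qquad \beta_{gh}=[T\cap G_{gh}\ne\emptyset],$$

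where the dependence of $\alpha$ on $m$ is left implicit. Extend them by the constants $\gamma_0=0$, $\gamma_L=1$ and

$$\alpha_{g0}=\beta_{g0}=1,\quad\alpha_{g,L+1}=\beta_{g,L+1}=0\quad(1\le g\le L),\qquad \alpha_{L+1,h}=\beta_{0h}=0\quad(0\le h\le L+1).$$

For $1\le m,g\le L$ and $0\le h\le L$, let

$$\Delta^m_{gh}=(\alpha_{g,h+1}-\alpha_{g+1,h+1})(\beta_{gh}-\beta_{g,h+1})+(\alpha_{gh}-\alpha_{g,h+1})(\beta_{gh}-\beta_{g-1,h}),$$
$$s_{mgh}=(\gamma_m-\gamma_{m-1})\,\Delta^m_{gh}.$$

*Step 1: the functions $s_{mgh}$ sum to one on every table, consistent or not.* Fix $m$ and let $\Phi_h=\sum_{g=1}^L(\alpha_{gh}-\alpha_{g+1,h})\beta_{gh}$. Then $\Phi_0=1$ and $\Phi_{L+1}=0$. With $d_g=\alpha_{gh}-\alpha_{g,h+1}$ we have

$$\Phi_h-\Phi_{h+1}=\sum_{g=1}^L(\alpha_{g,h+1}-\alpha_{g+1,h+1})(\beta_{gh}-\beta_{g,h+1})+\sum_{g=1}^L(d_g-d_{g+1})\beta_{gh}.$$

Since $d_{L+1}=\beta_{0h}=0$, the last sum equals $\sum_{g=1}^Ld_g(\beta_{gh}-\beta_{g-1,h})$. Thus $\Phi_h-\Phi_{h+1}=\sum_g\Delta^m_{gh}$. Summing over $h$ gives $\sum_{g,h}\Delta^m_{gh}=1$, and hence

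$$\sum_{m,g,h}s_{mgh}=\gamma_L-\gamma_0=1. \tag{8}$$

*Step 2: candidates.* Let $J_{mgh}$ consist of those of the nine entries

$$E_{m-1},\ E_m,\ W_m,\ F^m_{gh},\ F^m_{g,h+1},\ F^m_{g+1,h+1},\ G_{gh},\ G_{g,h+1},\ G_{g-1,h}$$

that exist. Let $C_{mgh}$ contain the smallest member of each of the sets $T\cap E_m$, $T\cap W_m$, $T\cap F^m_{gh}$ and $T\cap G_{gh}$ that exists and is non-empty. Both $s_{mgh}$ and $C_{mgh}$ depend only on $J_{mgh}$. On a consistent assignment to $J_{mgh}$, rule (R1) and the boundary values make every difference in the definition of $s_{mgh}$ non-negative. Hence $s_{mgh}\ge0$ there.

Now take $u\in T$ and a consistent assignment to $J_{mgh}\cup\{p_u\}$ in which $u$ is served and $s_{mgh}\ne0$. We claim that $u\in C_{mgh}$.

We have $\gamma_{m-1}=0$ and $\gamma_m=1$. Either $m=1$ or $u\notin E_{m-1}$, so $m\le h_u$ by (R3). If $m\le g_u$, then $m<L$ and $T\cap E_m$ is non-empty. By (R4), none of its members conflicts with $u$. As $T$ is a clique, $T\cap E_m=\{u\}$ and the claim holds. If $g_u<m$ and $u$ is heavy, then $W_m=\{u\}$ by (R1) and (R3), and the claim holds again.

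It remains to treat a light request with $g_u<m\le h_u$. One of the two products in $\Delta^m_{gh}$ equals one. Put $(g',h')=(g,h+1)$ if the first does, and $(g',h')=(g-1,h)$ otherwise. Using $\alpha_{gh}\ge\alpha_{g,h+1}$, we obtain in both cases

$$\alpha_{gh}=\beta_{gh}=1,\qquad\alpha_{g'+1,h+1}=\beta_{g'h'}=0.$$

Suppose that $h_u\ge h+1$. If $g_u\ge g'+1$, then (R3) gives $u\in F^m_{g'+1,h+1}$, which contradicts $\alpha_{g'+1,h+1}=0$. If $g_u\le g'$, then $g'\ge1$, and $h'\ge1$ because $\beta_{g'0}=1$. Rule (R3) then gives $u\in G_{g'h'}$, which contradicts $\beta_{g'h'}=0$.

Hence $h_u\le h$. In particular $h\ge1$, so $T\cap F^m_{gh}$ and $T\cap G_{gh}$ exist and are non-empty. By (R4), the former equals $\{u\}$ if $g_u\le g$, and the latter equals $\{u\}$ if $g\le g_u$. This proves the claim.

*Step 3: conclusion.* Let $\xi_u=[p_u\ne\bot]$. By (8), the following identity holds on every table:

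$$1-\sum_{u\in T}\xi_u=\sum_{m,g,h}\ \sum_{C\subseteq T,\,|C|\le4}s_{mgh}\,[C_{mgh}=C]\Big(1-\sum_{u\in C}\xi_u\Big)\ -\ \sum_{m,g,h}\ \sum_{u\in T}s_{mgh}\,[u\notin C_{mgh}]\,\xi_u.$$

A term of the first sum depends on the at most 13 entries of $J_{mgh}\cup\{p_u:u\in C\}$. It is non-negative on their consistent assignments, by Step 2 and (R2). A term of the second sum depends on $J_{mgh}\cup\{p_u\}$, and it vanishes on consistent assignments by the claim. Applying the functional of Lemma 4 to both sides gives $w_0-\sum_{u\in T}w_u\ge0$. □

### 4.3 Flow formulation

For $e\in A$ and $i\in P$, let the variable $w^e_i$ represent the part of $x_e$ contributed by routes that serve $i$. Let $Y$ be the set of vectors $x$ satisfying (1) for which these variables can be chosen so that

$$(x_e,w^e_1,\dots,w^e_n)\in\mathcal K\qquad\forall e\in A, \tag{9}$$

and so that, for every request $i$ and each of its legs $(v,v')$,

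$$\text{one unit of flow can be sent from }v\text{ to }v'\text{ in }A(v,v')\text{ with arc capacities }w^e_i. \tag{10}$$

**Proposition 2.** The set $Y$ is the projection of a linear system with $n^{O(1)}$ variables and constraints and with coefficients in $\{0,\pm1\}$, which can be constructed in polynomial time. It contains $X_1$, and its points satisfy all inequalities (6), and hence (4) and (5).

**Proof.** The system consists of (1), $|A|$ copies of the description of $\mathcal K$, and $5n$ flow problems.

Let $x\in X_1$ be given by weights $y$, and put $w^e_i=\sum_{r\in\Omega_i}y_r\chi^r_e$. The vector in (9) is a non-negative combination of the vectors of Proposition 1(i), so it lies in $\mathcal K$. Sending $y_r$ units along the part of each $r\in\Omega_i$ between $v$ and $v'$ gives (10). Hence $x\in Y$.

Now let $x\in Y$, let $T$ be a clique with barriers $B_i$, and put $B=\bigcup_{i\in T}B_i$. Each $B_i$ is a cut in one of the networks (10) of request $i$. By Proposition 1(ii) and $w\ge0$,

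$$x(B)\ge\sum_{e\in B}\sum_{i\in T}w^e_i\ge\sum_{i\in T}\sum_{e\in B_i}w^e_i\ge|T|.\qquad\square$$

## 5 Cutting Plane Algorithm

We first describe a procedure that either cuts off a given point or certifies all fork inequalities. We then combine it with Proposition 2.

### 5.1 Enforcing fork inequalities

The procedure tries to decompose the flow through a node into feasible paths and returns a Farkas inequality if this fails. Cuts were obtained from failed decompositions by Ralphs et al. (2003) for the VRP, and the gradual refinement of a relaxation is familiar from Righini and Salani (2008). Our observation is that one round of refinement per path length is enough for all forks.

Fix $k\in V$. Let $\mathcal T$ be a set of sequences of distinct nodes of $V$, all starting at $k$, that contains $(k)$ and every non-empty prefix of each of its members. An *exit* of $\mathcal T$ is a sequence $(i,U,j)$ with the following properties:

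- $i\in V$, $U\in\mathcal T$, $j\in V\cup\{2n+1\}$ and $(U,j)\notin\mathcal T$;
- all its arcs belong to $A$;
- it is a feasible path, after removal of $j$ if $j=2n+1$.

Let $A_k=\{(i,k)\in A:i\in V\}$. The system $\Pi(\mathcal T,x)$ has a variable $\varphi_\pi\ge0$ for each exit $\pi$, and the constraints

$$\sum_{\pi\ni e}\varphi_\pi=x_e\quad\forall e\in A_k,\qquad\qquad\sum_{\pi\ni e}\varphi_\pi\le x_e\quad\forall e\in A\setminus A_k. \tag{11}$$

**Lemma 5.** If $x\in X_1$, then $\Pi(\mathcal T,x)$ is feasible.

**Proof.** Let $x$ be given by weights $y$. Consider a route $r$ that enters $k$ from a node $i\in V$. Follow it from $k$ until the sequence traversed is no longer in $\mathcal T$, which happens at the depot at the latest. Together with $i$, this gives an exit $\pi$ contained in $r$, and we add $y_r$ to $\varphi_\pi$. Doing so for all such routes yields a solution of (11). □

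Suppose that $\Pi(\mathcal T,x)$ is infeasible. By Farkas' lemma there is a vector $\lambda\in[-1,1]^A$ with $\lambda^\top x<0$ such that

$$\lambda_e\ge0\quad\forall e\notin A_k,\qquad\sum_{e\in\pi}\lambda_e\ge0\quad\text{for every exit }\pi.$$

By Lemma 5, every $x'\in X_1$ satisfies $\lambda^\top x'\ge0$. We choose $\lambda$ as a vertex of the polytope defined by the displayed conditions and the bounds $[-1,1]$. Its encoding length is then polynomial in $n$, whatever $x$ is.

**Algorithm 1** Enforcing the outfork inequalities that start at node $k$

```
1  Input: a rational vector x satisfying (1), a node k in V
2  𝒰_1 = {(k)}
3  for h = 1, ..., 2n
4     𝒯_h = 𝒰_1 ∪ ... ∪ 𝒰_h
5     if Π(𝒯_h, x) is infeasible then return a Farkas inequality
6     compute a basic feasible solution φ^h of Π(𝒯_h, x)
7     𝒰_{h+1} = {(U,j) : U in 𝒰_h, j in V, φ^h(i,U,j) > 0 for some i}
8  accept x
```

The set $\mathcal U_h$ contains sequences of $h$ nodes. Line 7 extends only the sequences of the current length. Shorter sequences are not reconsidered, even if $\varphi^h$ sends flow through exits that were unused before.

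**Proposition 3.** Algorithm 1 runs in polynomial time apart from a polynomial number of path tests. If it accepts $x$, then $x$ satisfies every outfork inequality with $k_1=k$.

**Proof.** System (11) has $|A|$ rows, so a basic solution has at most $|A|$ positive variables. Hence $|\mathcal U_h|\le|A|$ and $|\mathcal T_h|=O(n^3)$. Each system thus has $O(n^5)$ candidate exits, and each candidate needs one path test. This proves the first statement.

Suppose that $x$ is accepted, and consider an outfork inequality with $R=(k_1,\dots,k_\rho)$ and $k_1=k$. Let $h\le\rho$ be the largest index for which $(k_1,\dots,k_h)\in\mathcal U_h$. Consider an exit $(i,U,j)$ of $\mathcal T_h$ that has $i\in S$ and positive value in $\varphi^h$.

We first show that $(U,j)$ is not a prefix of $R$. It has at most $h+1$ nodes. The prefixes of $R$ with at most $h$ nodes belong to $\mathcal T_h$, whereas $(U,j)$ does not. If $(U,j)$ were the prefix with $h+1$ nodes, line 7 would place it in $\mathcal U_{h+1}$, contrary to the choice of $h$.

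Let $(k_1,\dots,k_s)$, with $s\ge1$, be the longest common prefix of $(U,j)$ and $R$. In $(U,j)$ it is followed by some node $j'$, and $(k_s,j')$ is not an arc of $R$. Either $j'=2n+1$ or $(i,k_1,\dots,k_s,j')$ is a feasible path. In both cases $j'\notin T_s$. The exit therefore contains an arc of $\Lambda$.

The only arc of $A_k$ in an exit is its first arc. Consequently, (11) gives

$$\sum_{i\in S}x_{ik}=\sum_{\pi\text{ starting in }S}\varphi^h_\pi\le\sum_{e\in\Lambda}\sum_{\pi\ni e}\varphi^h_\pi\le x(\Lambda),$$

which is (3). □

### 5.2 Computing the lower bound

We use three results of Grötschel et al. (1988). A polytope whose vertices have polynomial encoding length is described by inequalities of polynomial encoding length (Lemma 6.2.4). Given a strong separation oracle for such a polytope, one can find a point in it or establish that it is empty in oracle-polynomial time (Theorem 6.4.1). Strong separation and linear optimization over such polytopes are polynomially equivalent (Theorem 6.4.9).

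The set of points accepted by Algorithm 1 need not be convex. We therefore interrupt the ellipsoid method at the first accepted point, in the manner of Carr et al. (2000).

**Theorem 1.** Under the assumptions of Section 2.1, there are deterministic algorithms for the following tasks.

(i) Given a rational vector $x$, either return an inequality that is valid for $X_1$ and violated by $x$, or certify that $x\in X_M$.

(ii) Given rational costs $c$, find a point $x^*\in X_M$ with $c^\top x^*\le z_1$.

Both run in polynomial time apart from a polynomial number of path tests, and hence in time $2^\kappa$ times a polynomial in the input size. In particular, $X_1\subseteq X_M\subseteq X_C$ and $z_C\le c^\top x^*\le z_1$.

**Proof.** For (i), first decide by linear programming whether $x\in Y$. If not, a basic Farkas certificate gives a violated inequality that is valid for $Y\supseteq X_1$ and has encoding length polynomial in $n$. If $x\in Y$, run Algorithm 1 and its reversed version for every $k\in V$. Either a cut is returned or all runs accept. In the latter case $x\in X_M$ by Propositions 2 and 3. No point of $X_1$ can be cut off, so $X_1\subseteq X_M$.

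For (ii), scale $c$ to be integral. Each vertex of $X_1\subseteq[0,1]^A$ is the image of a basic solution of a 0–1 system with $n$ rows. Its coordinates thus have a common denominator of at most $n!$, and the denominator of $z_1$ is also at most $n!$.

A *trial* at a rational value $\zeta$ runs the emptiness algorithm on $X_1\cap\{x:c^\top x\le\zeta\}$. A query point with $c^\top x>\zeta$ is answered by the cost constraint. Any other query point is submitted to (i). If a cut is returned, it serves as the answer. Otherwise the trial stops and outputs the query point.

All answers given are correct answers of a separation oracle for this polytope, and they have polynomial length. A trial is therefore an initial part of a legitimate run, and it takes polynomially many steps. It either *fails*, proving that $z_1>\zeta$, or *succeeds*, producing a point of $X_M$ of cost at most $\zeta$. The latter includes the case where the emptiness algorithm itself returns a point, because $X_1\subseteq X_M$.

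The trial at $\zeta^-=-\|c\|_1-1$ fails, and the trial at $\zeta^+=\|c\|_1$ succeeds. Bisect, preserving these two properties, until $\zeta^+-\zeta^-<1/(n!)^2$. The interval $[\zeta^-,\zeta^+]$ then contains at most one fraction $\zeta^*$ with denominator at most $n!$, which can be found by continued fractions. Since $z_1>\zeta^-$, either $z_1=\zeta^*$ or $z_1>\zeta^+$.

If $\zeta^*$ exists and the trial at $\zeta^*$ succeeds, return its point, whose cost is at most $\zeta^*\le z_1$. Otherwise $z_1>\zeta^+$, and we return the point found at $\zeta^+$. The bound in terms of $\kappa$ follows from Lemma 1. □

The cuts returned in (i) need not belong to the families of Section 3. They involve only arc variables, however, so they can be added to a non-elementary master problem by the method of Ropke and Cordeau (2008, Sections 2.3 and 3.5).

## 6 Relationship Between the Relaxations

This section shows that $X_M$ can be strictly smaller than $X_C$ and that neither $z_C$ nor $z_1$ can replace the bound of Theorem 1, unless $\mathcal P=\mathcal{NP}$. It also shows that the path tests are necessary.

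A *packing* for a clique $T$ in $x$ is a set of route weights $y\ge0$ with $\sum_ry_r\chi^r\le x$ and $\sum_{r\in\Omega_i}y_r=1$ for all $i\in T$. The next lemma is a local version of the counting arguments of Ropke and Cordeau.

**Lemma 6.** Let $x$ satisfy (1). If a clique $T$ has a packing in $x$, then $x$ satisfies all inequalities (6) for $T$. If every single request has a packing in $x$, then $x$ satisfies all fork inequalities.

**Proof.** The sets $\Omega_i$, $i\in T$, are disjoint, and every route of $\Omega_i$ meets every barrier of $i$. This gives (6).

For an outfork, take a packing for the request to which $k_1$ belongs. It sends one unit into $k_1$, so by (1) it saturates every arc entering $k_1$. A route entering $k_1$ from $S$ first leaves $R$ by an arc of $\Lambda$. This gives (3). □

Our examples are built from a graph $H$. They have $Q=1$ and unit loads, and the two nodes of a request share a location and a time window. Both depots are at a location $o$ and have window $[0,3]$. There are three kinds of requests:

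- *local* requests $g_1,g_2,\dots$ at $o$, with window $[0,3]$;
- *late* requests $\ell_1,\ell_2,\dots$ at $o$, with window $[3,3]$;
- *remote* requests $u_1,u_2,\dots$, one for each vertex of $H$, at travel time 1 from $o$ and with window $[0,2]$.

The travel time between two remote locations is 2 if they are adjacent in $H$, and 1 otherwise. The triangle inequality holds, the conflicts are exactly the edges of $H$, and no remote request can follow a late one.

We always set $x_{i,n+i}=1$. We write $(i,j)$ for the arc from the delivery of $i$ to the pickup of $j$, and $0'$ for the destination depot. A route is denoted by its list of requests in square brackets.

### 6.1 Strength of the mixed reachability inequalities

**Proposition 4.** There is an instance with six requests for which $X_M\ne X_C$.

**Proof.** Let $H$ be the path $u_1u_2u_3u_4$, and add two local requests. Give value 1 to the arcs $(0,u_2)$, $(0,u_4)$, $(u_1,0')$ and $(u_3,0')$. Give value $1/2$ to

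$$(0,u_1),\ (0,u_3),\ (0,g_1),\ (u_2,g_1),\ (u_2,0'),\ (u_4,g_2),\ (u_4,0'),\ (g_1,u_1),\ (g_1,g_2),\ (g_2,u_3),\ (g_2,0').$$

This vector satisfies (1). Each request has a packing made of two routes of weight $1/2$:

| Request | Routes | Request | Routes |
|---|---|---|---|
| $u_1$ | $[u_1]$, $[g_1u_1]$ | $u_4$ | $[u_4]$, $[u_4g_2]$ |
| $u_2$ | $[u_2]$, $[u_2g_1g_2]$ | $u_3$ | $[u_3]$, $[g_1g_2u_3]$ |
| $g_1$ | $[g_1u_1]$, $[u_2g_1g_2]$ | $g_2$ | $[u_4g_2]$, $[g_1g_2u_3]$ |

The packings of $u_1$ and $u_2$ add up to a packing for $\{u_1,u_2\}$, and the same holds for $\{u_3,u_4\}$. The only remaining clique is $\{u_2,u_3\}$. If its four routes are truncated after the remote request, they fit under $x$ together, which proves the first inequality of (4). If only their parts from the remote request onward are kept, they again fit, which proves the second. With Lemma 6 we obtain $x\in X_C$.

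For $u_2$, take the leg from its pickup to $0'$ and the cut leaving the nodes of $u_2$ and $g_1$. Since $u_1$ conflicts with $u_2$, the arcs of positive value in this barrier are $(u_2,0')$ and $(g_1,g_2)$. For $u_3$, take the leg from $0$ to its pickup and the cut entering the nodes of $g_2$ and $u_3$. Since $u_4$ conflicts with $u_3$, the arcs of positive value are $(0,u_3)$ and $(g_1,g_2)$. The union of the two barriers has value $3/2<2$, so (6) is violated. □

For suitable costs on this instance, the bound of Theorem 1 is thus strictly larger than $z_C$.

### 6.2 Complexity of the bounds

The part of the next result that concerns $z_1$ is the analogue of the VRP result of Dollevoet et al. (2020).

**Proposition 5.** Even with unit loads and $Q=1$, computing $z_1$ is strongly $\mathcal{NP}$-hard, and computing $z_C$ is $\mathcal{NP}$-hard under Turing reductions.

**Proof.** Given a graph with $n$ vertices, place both nodes of one request at each vertex, with window $[0,n]$. Travel times are 1 to and from the depots, 1 between adjacent vertices and 2 between other vertices. The depot windows are $[0,n+1]$. Arcs leaving $0$ cost 1 and other arcs cost nothing. Then $z_1=\min\sum_ry_r\ge1$, with equality if and only if some route serves all requests. This happens exactly when the graph has a Hamiltonian path.

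For $z_C$, let $H$ have $m$ vertices, let $p$ be an integer with $1\le p<m$, and put $\varepsilon=1/m$. Use $m$ remote, $m$ local and two late requests, and write $g_{m+1}=0'$. Define $x$ by

$$x_{0\ell_1}=x_{0\ell_2}=1,\qquad x_{0g_1}=x_{\ell_10'}=p\varepsilon,\qquad x_{\ell_1g_1}=1-p\varepsilon,\qquad x_{\ell_20'}=\varepsilon,$$
$$x_{\ell_2g_s}=\varepsilon\quad(2\le s\le m),$$
$$x_{g_su_s}=\varepsilon,\qquad x_{g_sg_{s+1}}=x_{0u_s}=1-\varepsilon,\qquad x_{u_s0'}=1\quad(1\le s\le m).$$

This vector satisfies (1). We show that $x\in X_C$ if and only if $H$ has no clique with more than $p$ vertices.

Let $T$ be a clique of $H$ with $|T|>p$. Let $U$ consist of its pickups, and $S$ of all nodes of $T$ and of the local requests. Arcs leaving late requests belong to no set $A(0,v)$ with $v\in U$. The left-hand side of the first inequality of (4) is therefore at most $p\varepsilon+|T|(1-\varepsilon)<|T|$.

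Conversely, suppose that all cliques of $H$ have at most $p$ vertices. Since $\varepsilon\le p\varepsilon\le1-\varepsilon$, the following are packings in $x$.

- For a clique $T$ of remote requests: $[g_1\cdots g_su_s]$ with weight $\varepsilon$ and $[u_s]$ with weight $1-\varepsilon$, for each $u_s\in T$.
- For $\ell_1$: $[\ell_1]$ with weight $p\varepsilon$ and $[\ell_1g_1\cdots g_m]$ with weight $1-p\varepsilon$.
- For $\ell_2$: $[\ell_2]$ and $[\ell_2g_s\cdots g_m]$ for $2\le s\le m$, each with weight $\varepsilon$.
- For $g_s$: $[g_1\cdots g_su_s]$ and $[\ell g_s\cdots g_m]$, each with weight $\varepsilon$; $[g_1\cdots g_m]$ with weight $(p-1)\varepsilon$; and $[\ell_1g_1\cdots g_m]$ with weight $1-(p+1)\varepsilon$. Here $\ell=\ell_1$ if $s=1$, and $\ell=\ell_2$ otherwise.

These cover all cliques of the instance, so $x\in X_C$ by Lemma 6.

Deciding membership in $X_C$ is thus $\mathcal{NP}$-hard under Turing reductions. An algorithm computing $z_C$ for all costs yields an optimal vertex by lexicographic perturbation of the costs. It then yields a membership test, by the equivalence of optimization and separation. □

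**Proposition 6.** For any class of instances satisfying the assumptions of Section 2.1, a number in $[z_C,z_1]$ can be computed in polynomial time for all cost vectors if and only if path tests can be performed in polynomial time.

**Proof.** Sufficiency is Theorem 1. For necessity, let $R=(k_1,\dots,k_\rho)$ be given. We may assume that its nodes are distinct, that its arcs lie in $A$ and that $\rho\ge3$, since the other cases are immediate. Give cost $-1$ to the arcs of $R$ and cost 0 to all others.

If $R$ is feasible, a route containing it can be completed to a solution by single-request routes, so $z_1\le-(\rho-1)$. If $R$ is infeasible, consider the outfork with $S=\{k_1\}$, path $(k_2,\dots,k_{\rho-1})$, last set $\{k_\rho\}$ and all other sets empty. It gives $z_C\ge-(\rho-2)$. Any number in $[z_C,z_1]$ distinguishes the two cases. □

Without a bound on $\kappa$, path tests are $\mathcal{NP}$-hard. To see this, take the first instance in the proof of Proposition 5, move all pickups to the depot and set $Q=n$. The sequence $(1,\dots,n)$ is then feasible if and only if the graph has a Hamiltonian path. Unless $\mathcal P=\mathcal{NP}$, Theorem 1(ii) therefore cannot be made polynomial on all instances.

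## 7 Conclusions

We have shown that the implications proved by Ropke and Cordeau do not require the solution of the elementary set partitioning relaxation. When travel times satisfy the triangle inequality, one linear program of polynomial size implies all reachability and strengthened precedence inequalities, together with the stronger mixed family. All fork inequalities can be enforced as well, and the resulting bound can be computed in polynomial time on exactly those classes of instances where infeasible paths can be recognized in polynomial time.

Two questions remain open. The formulation of Section 4 is far too large for direct use, and it would be useful to know how small it can be made. Also, the fork inequalities are handled by cutting planes, and we do not know whether a single linear program of polynomial size implies all of them when $\kappa$ is fixed.

## References

R.D. Carr, L.K. Fleischer, V.J. Leung, and C.A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of the 11th ACM-SIAM Symposium on Discrete Algorithms*, pages 106–115, 2000.

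T. Dollevoet, P. Munari, and R. Spliet. A p-step formulation for the capacitated vehicle routing problem. Report EI-2020-01, Econometric Institute, Erasmus University Rotterdam, 2020.

M. Göös. Lower bounds for clique vs. independent set. In *Proceedings of the 56th IEEE Symposium on Foundations of Computer Science*, pages 1066–1076, 2015.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin, 1988.

M. Held and R.M. Karp. A dynamic programming approach to sequencing problems. *Journal of the Society for Industrial and Applied Mathematics*, 10:196–210, 1962.

A.N. Letchford and J.-J. Salazar-González. Projection results for vehicle routing. *Mathematical Programming, Ser. B*, 105:251–274, 2006.

A.N. Letchford and J.-J. Salazar-González. Stronger multi-commodity flow formulations of the capacitated vehicle routing problem. *European Journal of Operational Research*, 244:730–738, 2015.

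A.N. Letchford and J.-J. Salazar-González. Stronger multi-commodity flow formulations of the (capacitated) sequential ordering problem. *European Journal of Operational Research*, 251:74–84, 2016.

A.N. Letchford and J.-J. Salazar-González. The capacitated vehicle routing problem: Stronger bounds in pseudo-polynomial time. *European Journal of Operational Research*, 272:24–31, 2019.

J. Lysgaard. Reachability cuts for the vehicle routing problem with time windows. *European Journal of Operational Research*, 175:210–223, 2006.

T.K. Ralphs, L. Kopman, W.R. Pulleyblank, and L.E. Trotter. On the capacitated vehicle routing problem. *Mathematical Programming*, 94:343–359, 2003.

G. Righini and M. Salani. New dynamic programming algorithms for the resource constrained elementary shortest path problem. *Networks*, 51:155–170, 2008.

S. Ropke and J.-F. Cordeau. Branch-and-cut-and-price for the pickup and delivery problem with time windows. Technical Report CIRRELT-2008-33, 2008. Journal version in *Transportation Science*, 43:267–286, 2009.

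S. Ropke, J.-F. Cordeau, and G. Laporte. Models and branch-and-cut algorithms for pickup and delivery problems with time windows. *Networks*, 49:258–272, 2007.

K.S. Ruland and E.Y. Rodin. The pickup and delivery problem: Faces and branch-and-cut algorithm. *Computers and Mathematics with Applications*, 33(12):1–13, 1997.

H.D. Sherali and W.P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.

J. Yarkony, W.-J. van Hoeve, A. Karahalios, M. Karyamsetty, S. Khalilpourazari, L.-M. Rousseau, and X. Zhu. Strengthening compact vehicle routing formulations through arc-flow aggregation and refinement. arXiv:2611.20310, 2026.
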